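# Quantum algorithms for constrained optimal control: energy sets the price of inequality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how inequality constraints change the quantum complexity of discrete-time linear–quadratic regulation. The matrices are given by block-encodings and the initial state by a preparation oracle. The constraint limits are normalized to one, and an energy $E$ bounds both the squared norm of the initial state and the optimal cost.

For a stabilizable and detectable plant with strictly feasible state and input constraints, we estimate the optimal cost to error $\eta E$. The query count is polynomial in $E$, $1/\eta$, and the normalization, stability and feasibility parameters. It does not otherwise depend on the state dimension, the number of inputs, the number of constraints or the horizon, and the gate count is polylogarithmic in all four.

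For input saturation of a stable plant, or under a uniform constraint qualification, $\widetilde O(E/\sqrt\eta+1/\eta)$ queries suffice at bounded parameters. This is nearly optimal. For every $\gamma>0$, large $E$ and $\eta\le E^{-\gamma}$, sparse plants with parameters depending only on $\gamma$ require $\Omega(E^{1-\gamma}/\sqrt\eta+1/\eta)$ queries.

Finally, we consider succinctly described stable plants with saturated inputs, polynomially bounded parameters and inverse-polynomial $\eta$. Cost estimation is BQP-complete at polynomial energy and PSPACE-complete at exponential energy. Without the constraints it remains in BQP.

## 1 Introduction

Actuators saturate, and states must stay within safe limits. Adding such inequalities to the linear–quadratic regulator (LQR) gives the constrained LQR problem [2], which linear model predictive control solves at every sampling instant [3]. The optimal input is then a piecewise affine function of the state. No single Riccati equation describes it, and a solver must discover which constraints are active.

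Without constraints, quantum algorithms can have polylogarithmic dependence on the state dimension. Krovi [4] and Wang et al. [5] work through the Riccati equation. Wang et al. also prove query lower bounds and BQP-hardness, and Serry and Liu [6] prove BQP-completeness for infinite-horizon value problems. Our starting point is the work of Huang et al. [1]. They solve the state–costate boundary-value problem as one linear system and bound its condition number uniformly in the horizon. They suggest that such a solver could be useful inside more general control problems.

The usual ways of adding inequalities lose the polylogarithmic scaling. General-purpose solvers in the entry-query model face a square-root lower bound in the number of constraints [7]. Quantum interior-point methods read out a full Newton direction at every step [8]. A related barrier method for optimal control is developed in [9]. Iterating directly on amplitude-encoded vectors avoids this readout, but the constructions in [10, 11] use resources exponential in the number of iterations.

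We show that constrained LQR can be solved with polylogarithmic dependence on both the dimension and the number of constraints. The resource that must be paid for is the energy of the trajectory, measured in units of the constraint limits. We give an algorithm that is linear in this energy under regularity assumptions, a nearly matching lower bound, and completeness results for small and large energy. To our knowledge, none of these was previously known for constrained control.

Section 2 explains the ideas. Sections 3 and 4 give the assumptions and theorems, and Section 5 presents the algorithm and the structure of the proofs. Section 6 discusses limitations. The appendices complete the proofs.

## 2 Overview of results and key ideas

**Informal complexity bounds.** Consider a stable plant with saturated inputs and bounded normalization and stability parameters. Estimating its optimal cost to error $\eta E$ takes

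$$
\widetilde O\!\left(\frac{E}{\sqrt\eta}+\frac1\eta\right)
$$

queries. The second term is already present without constraints. The first is the price of the constraints, and its exponents are optimal in the sense of Theorem 2.

**Sparse multipliers for a dense trajectory.** A vector of squared norm $E$ has at most $E$ entries larger than one. Measuring its amplitude encoding reveals each such entry with probability at least $1/E$, whatever the dimension. The constraint matrix is normalized in operator norm, so this observation applies to the vector of all constrained outputs. This is why the search lower bound does not apply.

We therefore store only the Lagrange multipliers classically. They are sparse even when the states and inputs are dense. Given the multipliers, the trajectory solves an unconstrained state–costate system and can be prepared afresh. The costs of successive iterations then add instead of multiplying. An error of order $\sqrt{\eta E}$ in each iteration changes the final cost only by order $\eta E$, which explains the factor $\eta^{-1/2}$.

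Locating large amplitudes by sampling is the idea behind $\ell_\infty$ tomography [12, 13], and reading out and reloading sparse iterates appears in [14]. We combine it with multiple-observable estimation [15] and an inexact dual proximal-gradient method [16, 17].

**Computation by saturated actuators.** For the hardness results, we build a plant whose optimal saturation pattern decodes many layers of Reed–Solomon codewords. The decoded value changes the optimal cost. With recursive secret sharing [19] as the data, the polynomial method [20, 21] forces almost linearly many queries. With the polynomials from the proof of IP = PSPACE [22, 23], the same construction evaluates a quantified Boolean formula. Its optimality certificate adapts the coherence argument from sparse recovery [24].

## 3 Problem formulation and assumptions

Let $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. Let $\mathcal I$ be either $[-1,1]$ or $(-\infty,1]$. We consider

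$$
J^*=\min\ \frac12\sum_{t=0}^{T-1}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)+\frac12x_T^\top Gx_T
\tag{1}
$$

subject to $x_0=x^0$ and, for $0\le t<T$,

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t:=Cx_{t+1}+Du_t\in\mathcal I^p .
\tag{2}
$$

All matrices are real, with $Q,G\succeq0$ and $R\succ0$. Norms are Euclidean or spectral unless indicated. The *slack* of a satisfied constraint is the distance from its output to the boundary of $\mathcal I$.

**Assumption 1 (Input access and energy).** We have exact block-encodings of $A,B,C,D,Q,R,G$ with a common normalization $\alpha\ge1$ and $O(\log(2ndp))$ ancillas. The norm $\|x^0\|$ is known, and a unitary prepares $x^0/\|x^0\|$. Controlled versions and inverses are available. The problem is feasible, and we are given

$$
E\ge\max\{1,\|x^0\|^2,J^*\}.
$$

**Problem 1 (Optimal-cost estimation).** Given $0<\eta\le1$, estimate $J^*$ to error $\eta E$ with probability at least $1-\delta$.

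**Problem 2 (Optimal-control estimation).** Given $0<\varepsilon\le\sqrt E$, estimate $r$ selected entries of the optimal trajectory to Euclidean error $\varepsilon$ with probability at least $1-\delta$. Selecting the $d$ entries of $u_0^*$ gives the model predictive control input.

**Assumption 2 (Stabilizability and detectability).** There are matrices $F_1,F_2$ and a known $M\ge1$ that bounds each of

$$
\|F_1\|,\quad\|F_2\|,\quad\|R^{-1}\|,\quad
\sum_{t\ge0}\|(A+BF_1)^t\|,\quad
\sum_{t\ge0}\|(A+F_2Q^{1/2})^t\| .
$$

The algorithm does not need $F_1$ or $F_2$.

**Boundary-value formulation.** Stack all states and inputs in a vector $z$, and write the cost as $\frac12z^\top Wz$. Let $\mathcal Az$ have block rows $x_0$ and $x_{t+1}-Ax_t-Bu_t$. The dynamics then read $\mathcal Az=b$, with $b=(x^0,0,\dots,0)$. Write $\mathcal Cz=(y_t)_{t<T}$. We have $\|W\|\le\alpha$ and $\|\mathcal C\|\le2\alpha$.

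For a multiplier $\mu\in\mathbb R^{pT}$, the state–costate system is

$$
L\begin{bmatrix}z(\mu)\\ \lambda(\mu)\end{bmatrix}=c(\mu),\qquad
L=\begin{bmatrix}W&\mathcal A^\top\\ \mathcal A&0\end{bmatrix},\qquad
c(\mu)=\begin{bmatrix}-\mathcal C^\top\mu\\ b\end{bmatrix}.
\tag{3}
$$

Let $\psi(\mu)=\sup_{y\in\mathcal I^{pT}}\mu^\top y$, which equals $\|\mu\|_1$ wherever it is finite. The dual function is

$$
g(\mu)=\min_{\mathcal Az=b}\left(\tfrac12z^\top Wz+\mu^\top\mathcal Cz\right)-\psi(\mu)
=-\tfrac12c(\mu)^\top L^{-1}c(\mu)-\psi(\mu).
\tag{4}
$$

Duality for convex quadratic programs gives $g\le J^*$ and a maximizer $\mu^*$ with $g(\mu^*)=J^*$. The optimal trajectory is $z^*=z(\mu^*)$, and $\psi(\mu^*)=\mu^{*\top}\mathcal Cz^*$.

**Assumption 3 (Constraint qualification).** We are given $\Gamma\ge1$ and told which one of the following holds.

- **(a) Strict feasibility.** Some feasible trajectory of cost at most $E$ has slack at least $1/\Gamma$ in every constraint.
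- **(b) Input saturation of a stable plant.** $C=0$, $D=I$ and $\sum_{t\ge0}\|A^t\|\le M$. Here we take $\Gamma=1$.
- **(c) Independence of the nearly active constraints.** Let $\mathcal N$ be the set of constraints with slack below $1/\Gamma$ at $z^*$. The map $z\mapsto(\mathcal Cz)_{\mathcal N}$ on $\ker\mathcal A$ has a right inverse of norm at most $\Gamma$, and $\|\mu^*\|_\infty\le\Gamma$.

Cases (a) and (c) allow unstable plants and hard state constraints. The set $\mathcal N$ is not given to the algorithm.

## 4 Main results

Below, $\mathcal K$ is a fixed polynomial in $\alpha,M,\Gamma$. The notation $\widetilde O$ hides logarithms of these parameters, of $E$ and $r$, and of the inverse accuracy and failure probability. It hides no dependence on $n,d,p,T$.

**Theorem 1 (Quantum estimation under constraints).** *Suppose Assumptions 1–3 hold.*

1. *In cases (b) and (c), Problems 1 and 2 can be solved using, respectively,*
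$$
\widetilde O\!\left(\mathcal K\left(\frac E{\sqrt\eta}+\frac1\eta\right)\right)
\qquad\text{and}\qquad
\widetilde O\!\left(\mathcal K\,\frac{(E+r)\sqrt E}{\varepsilon}\right)
$$
*queries.*
2. *In case (a), they can be solved using $\operatorname{poly}(\alpha,M,\Gamma,E,1/\eta)$ and $\operatorname{poly}(\alpha,M,\Gamma,E,r,1/\varepsilon)$ queries, up to logarithmic factors in $1/\delta$.*

*In every case the additional gate count is polynomial in the query bound and in $\log(2ndpT)$.*

For additive cost error $\varepsilon$, the first bound scales as $E^{3/2}/\sqrt\varepsilon+E/\varepsilon$. Once $\varepsilon\le1/E$, its dependence on energy and accuracy is that of the unconstrained algorithm in [1].

**Theorem 2 (The energy cost is necessary).** *For every $\gamma\in(0,1)$ there are constants $s,\alpha,M,E_0$ with the following property. Let $E\ge E_0$, $0<\eta\le E^{-\gamma}$ and $T\ge1$. Consider instances with $s$-sparse matrices, $n=O(E)$ and $\mathcal I=[-1,1]$ that satisfy Assumptions 1, 2 and 3(b). Any quantum algorithm solving Problem 1 on all of them with $\delta=1/3$ makes*

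$$
\Omega\!\left(\frac{E^{1-\gamma}}{\sqrt\eta}+\frac1\eta\right)
$$

*queries in the worst case.*

**Succinct instances.** A succinct instance specifies:

- the integers $n,d,p,T$ in binary;
- classical circuits listing the nonzero dyadic entries of any row or column of each matrix;
- the integer $\|x^0\|^2$, and a circuit of Hadamard, NOT and Toffoli gates preparing $x^0/\|x^0\|$;
- the integers $\alpha,M,\Gamma,1/\eta$ in unary, where $\alpha$ bounds the sparsity times the largest absolute entry;
- the integer $E$ and a rational threshold $J_0$.

Assumptions 1–3 are promised. The task is to distinguish $J^*\le J_0$ from $J^*\ge J_0+3\eta E$. Complexity classes below are classes of promise problems.

**Theorem 3 (Small and large energy).**

1. *If $E$ is given in unary, the succinct problem is BQP-complete in each of cases (a), (b) and (c).*
2. *If $E$ is given in binary, it is PSPACE-complete in case (b). Hardness holds already for $T=1$.*
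3. *If the inequality constraints are removed, it is in BQP even when $E$ is given in binary.*

In part 1, the new assertion is membership. Hardness is already a feature of unconstrained LQR [5, 6].

## 5 Algorithm and proof overview

### 5.1 Horizon-uniform conditioning and dual growth

Set

$$
\nu=252\,\alpha^4M^8,\qquad \beta=1+4\alpha^2\nu .
$$

The first lemma is a discrete-time counterpart of the conditioning estimates in [1, 18].

**Lemma 1.** *For every horizon, $\|L^{-1}\|\le\nu$. Moreover, $z^\top Wz\ge\|z\|^2/\nu$ on $\ker\mathcal A$.*

We maximize $g_\omega(\mu)=g(\mu)-\frac\omega2\|\mu\|^2$ over the cube $\|\mu\|_\infty\le\bar\mu$, with the following parameters.

| Case | $\omega$ | $\bar\mu$ | $\chi$ |
|---|---|---|---|
| (a) | $\eta/(2\Gamma^2E)$ | $\infty$ | $1/\omega$ |
| (b) | $0$ | $\infty$ | $4\alpha^3M^2$ |
| (c) | $0$ | $\Gamma$ | $2\alpha\beta\Gamma^4$ |

**Lemma 2.** *The maximizer $\mu^\circ$ satisfies $g_\omega(\mu^\circ)\ge J^*-\eta E/4$ and $\|\mu^\circ\|^2\le2\chi E$. Throughout the cube,*

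$$
g_\omega(\mu^\circ)-g_\omega(\mu)\ge\frac{\|\mu-\mu^\circ\|^2}{2\chi}.
\tag{5}
$$

Both lemmas are proved in Appendix B.

### 5.2 Reading the entries above a threshold

A unitary $U$ *encodes* a vector $w$ with normalization $\rho$ and error $\varepsilon'$ if

$$
\|w-\rho(\langle0|\otimes I)U|0\rangle\|\le\varepsilon'.
$$

**Lemma 3.** *Let $U$ encode a real vector $w$ with normalization $\rho\ge1$ and error $\xi/2$, where $0<\xi\le\rho$. Each of the following can be done with failure probability at most $\delta$.*

1. *Estimate any $r$ given entries of $w$ to Euclidean error $\xi$, using $\widetilde O(r\rho/\xi)$ calls.*
2. *Using $\widetilde O(\rho^3/\xi)$ calls, output a set $\mathcal S$ of size $\widetilde O(\rho^2)$ and the entries on $\mathcal S$ of a vector $\widehat w$ such that*
$$
\|\widehat w-w\|\le\xi,\qquad |\widehat w_i|\le1\quad(i\notin\mathcal S).
$$

The proof is in Appendix A.

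### 5.3 Quantum implementation and output estimation

Let $\Pi$ denote projection onto an interval, and define

$$
\mathsf T(a)=\Pi_{[-\bar\mu,\bar\mu]}\!\left(\frac{a-\Pi_{\mathcal I}(a)}{\beta}\right),\qquad
w(\mu)=(\beta-\omega)\mu+\mathcal Cz(\mu).
$$

The function $\mathsf T$ vanishes on $[-1,1]$. Lemma 3(2) therefore determines the entire vector $\mathsf T(\widehat w)$.

> **Algorithm 1: Quantum estimation for constrained LQR**
>
> 1. Set $\mu=0$, $\xi^2=\eta E/(56\beta\chi^2)$ and $j_*=1+\lceil2\beta\chi\ln(16\beta\chi/\eta)\rceil$.
> 2. Repeat $j_*$ times:
>    - Encode $w(\mu)$ using (3) and the classical list of nonzero entries of $\mu$.
>    - Apply Lemma 3(2) with accuracy $\xi$ and failure probability $\delta/(2j_*)$.
>    - Set $\mu\leftarrow\mathsf T(\widehat w)$. Abort if $\|\mu\|>4\sqrt{\chi E}$.
> 3. With failure probability $\delta/2$, estimate $g(\mu)$ using (4), or the selected entries of $z(\mu)$ using Lemma 3(1).

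**Lemma 4.** *If all readouts in step 2 succeed, the algorithm does not abort, and its final multiplier satisfies*

$$
0\le J^*-g(\mu)\le\frac{\eta E}2,\qquad \|z(\mu)-z^*\|^2\le\nu\eta E.
$$

This is proved in Appendix B. It says that a short classical list of multipliers turns the constrained problem into an unconstrained one with nearly the same solution.

**Proof of Theorem 1.** We use the primitives in Appendix A. The matrices $L$ and $\mathcal C$ are sums of a constant number of tensor products of input matrices or identities with time shifts and projections. They therefore have block-encodings with normalization $O(\alpha)$, using $O(1)$ queries. By Lemma 1, we can encode $L^{-1}$ with normalization $O(\nu)$ using $\widetilde O(\alpha\nu)=\widetilde O(\beta)$ queries.

The stored multiplier can be prepared without queries, and $\|\mu\|\le4\sqrt{\chi E}$. Thus $c(\mu)$ has normalization $O(\alpha\sqrt{\chi E})$. Both $z(\mu)$ and $w(\mu)$ can be encoded with normalization

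$$
\rho=\Theta(\beta\sqrt{\chi E}).
$$

Step 2 consequently uses

$$
\widetilde O\!\left(j_*\beta\frac{\rho^3}{\xi}\right)
=\widetilde O\!\left(\beta^{11/2}\chi^{7/2}\frac E{\sqrt\eta}\right)
\tag{6}
$$

queries.

For Problem 1, $\psi(\mu)$ is known classically. The scalar $c(\mu)^\top L^{-1}c(\mu)$ has normalization $O(\beta\chi E)$. Estimating $g(\mu)$ to error $\eta E/2$ takes $\widetilde O(\beta^2\chi/\eta)$ queries, and Lemma 4 gives the required accuracy.

For Problem 2, run step 2 with $\eta=\varepsilon^2/(4\nu E)$. Then $\|z(\mu)-z^*\|\le\varepsilon/2$. Reading $r$ entries to error $\varepsilon/2$ costs a further $\widetilde O(\beta r\rho/\varepsilon)$ queries.

In cases (b) and (c), $\beta$ and $\chi$ are polynomial in $\alpha,M,\Gamma$. In case (a), $\chi=2\Gamma^2E/\eta$. This proves the query bounds.

The remaining operations are arithmetic on indices, block-encoding circuitry, and two-level rotations for the $\widetilde O(\rho^2+r)$ listed entries. They give the stated gate bound. ∎

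### 5.4 Hard instances

Let $\mathbb F$ be a field with $q$ elements, let $S\subseteq\mathbb F$, and set $X=S^\ell$ and $N=|X|$. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree less than $k$, where

$$
1\le k-1\le\theta|S|,\qquad 0<\theta\le\tfrac14.
$$

A *layered scheme* specifies, for each $0\le j<m$, a coordinate direction and maps $\phi_{j,\zeta}:\mathcal P\to\mathbb F$ for $\zeta\in X$. Write $\zeta^{j,s}$ for $\zeta$ with that coordinate replaced by $s\in S$.

Tables $f_0,\dots,f_m:X\to\mathbb F$ are *valid* if there are $\pi_{j,\zeta}\in\mathcal P$ such that

$$
f_{j+1}(\zeta^{j,s})=\pi_{j,\zeta}(s)\quad(s\in S),\qquad
f_j(\zeta)=\phi_{j,\zeta}(\pi_{j,\zeta}).
\tag{7}
$$

Each table is thus obtained by decoding lines of the next one. Set $d=mNq^k$ and $\tau=1-2\theta$.

**Proposition 5.** *For every layered scheme and $0<\sigma\le1$, there is an explicit plant with $d$ inputs, each restricted to $[-1,1]$, and a number $J_0$, with the following properties.*

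1. *The plant and $J_0$ do not depend on the tables. The matrices are $(2q^k+1)$-sparse with entries at most $2/\theta^2$ in absolute value. Also $A^2=0$, $R=I$ and $n=\Theta(d)$.*
2. *The nonzero part of the initial state consists of $d$ ones and, for each $\zeta\in X$, a block*
$$
\sqrt{1-\sigma^2}\,|\bot\rangle+\sigma|f_m(\zeta)\rangle .
$$
3. *For valid tables and every $T\ge1$, we have $J^*\le4d/\theta^2$, and*
$$
f_0\equiv0\ \Longrightarrow\ J^*=J_0,\qquad
f_0\equiv1\ \Longrightarrow\ J^*\ge J_0+\sigma^2\tau^{2m}N .
$$

The plant satisfies Assumptions 2 and 3(b) with $F_1=F_2=0$, $\alpha=6q^k/\theta^2$ and $M=1+\alpha$.

Appendix C proves the proposition. Appendix D takes $\theta$ constant to prove Theorem 2. Appendix E takes $\theta=\Theta(1/m)$, so that the signal survives all the layers, to prove Theorem 3.

## 6 Conclusion

Under the stated access and conditioning assumptions, hard constraints preserve polylogarithmic quantum scaling whenever the energy is polylogarithmic. When the energy is proportional to the dimension, input saturation alone can force almost linearly many queries, even for sparse, uniformly stable plants.

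Our results concern discrete time and assume coherent access to the initial state. We have not optimized the dependence on $\alpha,M,\Gamma$. The optimal energy exponent under strict feasibility alone remains open. So does the complexity when both the relative accuracy and the plant parameters are constant, since Theorem 2 requires $\eta\le E^{-\gamma}$.

## Appendix A. Quantum algorithm primitives

We use three published results.

**Block-encoding arithmetic [25].** Sums and products of block-encoded matrices can be encoded with the sum and product of their normalizations. Suppose a nonsingular $L$ has an exact encoding with normalization $\alpha_L$, and $\|L^{-1}\|\le\nu$. Then $L^{-1}$ can be encoded with normalization $O(\nu)$ and error $\varepsilon'$ using $O(\alpha_L\nu\log(2+\nu/\varepsilon'))$ calls. Zero padding is treated in [1, Appendix A].

**Amplitude estimation [26].** A real scalar encoded with normalization $\rho$ and error $\xi/2$ can be estimated to error $\xi\le\rho$ using $O((\rho/\xi)\log(2/\delta))$ calls, with failure probability $\delta$.

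**Multiple observables [15].** The expectations of $r$ Hermitian operators $O_i$ of norm at most one can all be estimated to error $\varepsilon'$ using $\widetilde O(\sqrt r/\varepsilon')$ calls to the state preparation and its inverse. The procedure uses the same order of controlled evolutions under each $O_i$. It succeeds with probability $2/3$, which is amplified by taking medians.

**Proof of Lemma 3.** Put $\widetilde w=\rho(\langle0|\otimes I)U|0\rangle$. In the state

$$
\frac{|0\rangle|0\rangle+|1\rangle U|0\rangle}{\sqrt2},
$$

the observable $O_i=|0,0,0\rangle\langle1,0,i|+|1,0,i\rangle\langle0,0,0|$ has expectation $\operatorname{Re}\widetilde w_i/\rho$. Its evolution is a two-level rotation. Estimating $r$ such expectations to error $\xi/(2\rho\sqrt r)$ proves part 1.

For part 2, measure $U|0\rangle$ independently $\lceil\rho^2\ln(2\rho^2/\delta)\rceil$ times. Let $\mathcal S$ contain the indices observed with the ancillas in zero. At most $\rho^2$ indices satisfy $|\widetilde w_i|>1$, and each is observed with probability at least $\rho^{-2}$ per trial. With probability at least $1-\delta/2$, all of them lie in $\mathcal S$.

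Apply part 1 to $\mathcal S$ with failure probability $\delta/2$. Define $\widehat w$ by the estimates on $\mathcal S$ and by $\operatorname{Re}\widetilde w$ elsewhere. Then $\|\widehat w-\operatorname{Re}\widetilde w\|\le\xi/2$, which gives both assertions. ∎

## Appendix B. Conditioning and convergence analysis

### B.1 Proof of Lemma 1

Given a right-hand side $v$, set $x_0=v_0$, $u_t=F_1x_t$ and $x_{t+1}=(A+BF_1)x_t+v_{t+1}$. Young's convolution inequality gives $\|x\|\le M\|v\|$. Thus $\mathcal A$ has a right inverse $Y$ with $\|Y\|\le a_1:=2M^2$.

If $z\in\ker\mathcal A$, then $x_0=0$ and

$$
x_{t+1}=(A+F_2Q^{1/2})x_t-F_2Q^{1/2}x_t+Bu_t .
$$

Write $\|z\|_W^2=z^\top Wz$. Then $\|u\|\le\sqrt M\|z\|_W$ and $\|x\|\le M(M\|z\|_W+\alpha\|u\|)$. Hence

$$
\|z\|^2\le a_2\|z\|_W^2,\qquad a_2:=9\alpha^2M^4\le\nu .
$$

Now suppose $Wz+\mathcal A^\top\lambda=f$ and $\mathcal Az=v$, with $\|f\|,\|v\|\le1$. Write $z=Yv+z'$, where $z'\in\ker\mathcal A$. Multiplying the first equation by $z'^\top$ gives $\|z'\|\le a_2(1+\alpha a_1)$. Therefore $\|z\|\le3\alpha a_1a_2$.

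Since $\lambda=Y^\top(f-Wz)$, we also have $\|\lambda\|\le4\alpha^2a_1^2a_2$. Every such solution has norm at most $7\alpha^2a_1^2a_2=\nu$. This proves that $L$ is invertible with $\|L^{-1}\|\le\nu$. ∎

### B.2 Proof of Lemma 2

Let the columns of $Z$ be an orthonormal basis of $\ker\mathcal A$. The smooth part of $g$ has gradient $\mathcal Cz(\mu)$ and Hessian $-K$, where

$$
K=\mathcal CZ(Z^\top WZ)^{-1}Z^\top\mathcal C^\top,\qquad
\alpha^{-1}\mathcal CZZ^\top\mathcal C^\top\preceq K\preceq(\beta-1)I .
\tag{8}
$$

Put $y^*=\mathcal Cz^*$ and $v=\mu-\mu^*$. Expanding around $\mu^*$ and using $\psi(\mu^*)=\mu^{*\top}y^*$ gives

$$
J^*-g(\mu)=\tfrac12v^\top Kv+\sum_i\left(|\mu_i|-\mu_iy_i^*\right)
\tag{9}
$$

whenever $\psi(\mu)<\infty$. Each summand is at least $|\mu_i|$ times the slack of constraint $i$.

**Case (a).** Inserting the strictly feasible trajectory in (4) gives

$$
0\le g(\mu^*)\le E-\|\mu^*\|_1/\Gamma .
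$$

Hence $\|\mu^*\|\le\Gamma E$ and $g_\omega(\mu^*)\ge J^*-\eta E/4$. Inequality (5) follows because $g_\omega$ is $\omega$-strongly concave.

**Case (b).** An input sequence $u$, applied from the zero state, produces a trajectory of norm at most $2\alpha M\|u\|$. Thus $\mathcal CZ$ has a right inverse of norm at most $2\alpha M$. By (8), $K\succeq I/\chi$. Equation (9) proves (5) with $\mu^\circ=\mu^*$.

**Case (c).** Again $\mu^\circ=\mu^*$. Split $v=v'+v''$ into its parts on and off $\mathcal N$. Off $\mathcal N$ we have $\mu_i^*=0$ and $|\mu_i|\le\Gamma$. Thus (9) yields

$$
J^*-g(\mu)\ge\tfrac12v^\top Kv+\Gamma^{-2}\|v''\|^2 .
$$

By (8) and the assumed right inverse,

$$
\|v'\|^2\le\alpha\Gamma^2\,v'^\top Kv'
\le2\alpha\Gamma^2\left(v^\top Kv+\beta\|v''\|^2\right).
$$

Combining these inequalities gives $\|v\|^2\le4\alpha\beta\Gamma^4(J^*-g(\mu))$, which is (5).

In all cases, $g_\omega(0)\ge0$ and $g_\omega(\mu^\circ)\le E$. Applying (5) at zero gives $\|\mu^\circ\|^2\le2\chi E$. ∎

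### B.3 Proof of Lemma 4

Write the minimization of $-g_\omega$ over the cube as that of $f+h$. Here $h$ is $\psi$ plus the convex indicator of the cube, and $f$ is a convex quadratic with Hessian at most $\beta I$.

We have $w(\mu)=\beta\mu-\nabla f(\mu)$. The next iterate $\mu^+=\mathsf T(\widehat w)$ minimizes $h(\cdot)+\frac\beta2\|\cdot-\widehat w/\beta\|^2$. Therefore

$$
h(\mu^+)-h(\mu^\circ)\le(\widehat w-\beta\mu^+)^\top(\mu^+-\mu^\circ).
$$

Smoothness and convexity give

$$
f(\mu^+)-f(\mu^\circ)\le\nabla f(\mu)^\top(\mu^+-\mu^\circ)+\tfrac\beta2\|\mu^+-\mu\|^2 .
$$

Let $e_j$ be the distance of iterate $j$ from $\mu^\circ$, and let $\Delta_j$ be its gap in $g_\omega$. Adding the two inequalities yields

$$
\Delta_{j+1}\le\tfrac\beta2(e_j^2-e_{j+1}^2)+\xi e_{j+1}.
$$

By (5),

$$
\xi e_{j+1}\le\frac{e_{j+1}^2}{8\chi}+2\chi\xi^2\le\frac{\Delta_{j+1}}4+2\chi\xi^2 .
$$

Consequently,

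$$
\tfrac34\Delta_{j+1}\le\tfrac\beta2(e_j^2-e_{j+1}^2)+2\chi\xi^2 .
\tag{10}
$$

Put $a=3/(4\beta\chi)$. A second use of (5) gives $(1+a)e_{j+1}^2\le e_j^2+4\chi\xi^2/\beta$. Hence

$$
e_j^2\le2\chi E(1+a)^{-j}+\tfrac{16}3\chi^2\xi^2\le3\chi E .
$$

Every iterate has norm at most $(\sqrt2+\sqrt3)\sqrt{\chi E}$, so the algorithm does not abort.

Using (10), $\beta,\chi\ge1$ and $\ln(1+a)\ge2a/3$, we obtain

$$
\Delta_{j_*}\le2\beta\chi E(1+a)^{-(j_*-1)}+7\beta\chi^2\xi^2\le\frac{\eta E}4 .
$$

Lemma 2 and $g\ge g_\omega$ now give the cost bound.

Finally, expand the Lagrangian in (4) around its minimizer $z(\mu)$. Since $z^*$ is feasible,

$$
g(\mu)+\tfrac12\|z^*-z(\mu)\|_W^2=J^*+\mu^\top\mathcal Cz^*-\psi(\mu)\le J^* .
$$

The difference $z^*-z(\mu)$ lies in $\ker\mathcal A$, so Lemma 1 gives the trajectory bound. ∎

## Appendix C. Proof of Proposition 5

### C.1 A quadratic program that decodes the tables

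Introduce variables $v_{j,\zeta,\pi}\ge0$ for $j<m$, $\zeta\in X$ and $\pi\in\mathcal P$. For $a\in\mathbb F$, define

$$
o_j(\zeta,a)=\sum_{\pi:\,\phi_{j,\zeta}(\pi)=a}v_{j,\zeta,\pi}\quad(j<m),\qquad
o_m(\zeta,a)=\mathbf 1[a=f_m(\zeta)],
$$

and

$$
r_{j,\zeta,s,a}=\sum_{\pi:\,\pi(s)=a}v_{j,\zeta,\pi}-(1+\theta)\,o_{j+1}(\zeta^{j,s},a).
\tag{11}
$$

Set $t_0=\theta-\theta^2$, and $t_j=t_0-\theta(1+\theta)\tau^2$ for $j\ge1$. Since $(1+\theta)\tau^2\le1-2\theta$, every $t_j$ is at least $\theta^2$. Define

$$
\Psi_0(v)=\sum_{j<m}\tau^{2(m-j)}
\left(\frac{\|r_j\|^2}{2|S|}+\frac{\theta^2}2\|v_j\|^2+t_j\mathbf 1^\top v_j\right),
$$

$$
\Psi(v)=\Psi_0(v)+\theta^2\tau^{2m}\sum_\zeta o_0(\zeta,1).
$$

For valid tables, let $v^*_{j,\zeta,\pi}=\mathbf 1[\pi=\pi_{j,\zeta}]$. By (7), its residual is

$$
r_{j,\zeta,s,a}=-\theta\,\mathbf 1[a=\pi_{j,\zeta}(s)].
$$

Thus $V:=\Psi_0(v^*)=N\sum_j\tau^{2(m-j)}(\theta^2+t_j)$ does not depend on the tables.

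For $j\ge1$, each $\zeta$ equals $(\zeta')^{j-1,s}$ for exactly $|S|$ pairs $(\zeta',s)$. Differentiation at $v^*$ therefore gives

$$
\begin{aligned}
\tau^{-2(m-j)}\frac{\partial\Psi_0}{\partial v_{j,\zeta,\pi}}
={}&-\theta\Pr_{s\in S}[\pi(s)=\pi_{j,\zeta}(s)]+\theta^2v^*_{j,\zeta,\pi}+t_j\\
&+\theta(1+\theta)\tau^2\,\mathbf 1[j\ge1,\ \phi_{j,\zeta}(\pi)=f_j(\zeta)].
\end{aligned}
$$

For $\pi=\pi_{j,\zeta}$ this is zero. Any other polynomial agrees with $\pi_{j,\zeta}$ at no more than $k-1\le\theta|S|$ points. The expression is then at least $t_j-\theta^2\ge0$. It follows that, for all $v\ge0$,

$$
\Psi_0(v)\ge V+\frac{\theta^2}2\sum_j\tau^{2(m-j)}\|v_j-v_j^*\|^2 .
$$

If $f_0\equiv0$, the minimum of $\Psi$ is $V$, attained at $v^*$. If $f_0\equiv1$, put $a_\zeta=v_{0,\zeta,\pi_{0,\zeta}}$. Then

$$
\Psi(v)\ge V+\theta^2\tau^{2m}\sum_\zeta\left(\tfrac12(a_\zeta-1)^2+a_\zeta\right)
\ge V+\tfrac12\theta^2\tau^{2m}N .
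\tag{12}
$$

### C.2 Realization by input saturation

The state has four blocks $(e,h,e',r')$. The blocks $e,e'$ and the input lie in $\mathbb R^d$. The block $h$ is indexed by $X\times(\mathbb F\cup\{\bot\})$, and $r'$ is indexed as in (11). Initially $e=\mathbf 1$, $h$ consists of the blocks in Proposition 5(2), and $e'=r'=0$.

Let $\mathcal R(v,h)$ be the linear map obtained from (11) by replacing $o_m$ with $h$ and $1+\theta$ with $(1+\theta)\tau$. Set

$$
\kappa_{j,\zeta,\pi}=2+2\sigma\theta^{-2}\tau^{m-j}
\left(t_j+\theta^2\,\mathbf 1[j=0,\ \phi_{0,\zeta}(\pi)=1]\right).
$$

These numbers lie in $[2,2+2/\theta]$. One step of the plant is

$$
(e,h,e',r')\longmapsto\left(0,\ 0,\ u+\operatorname{diag}(\kappa)e,\ \mathcal R(u+e,h)\right).
$$

Take $R=I$ and

$$
Q=G=\operatorname{diag}\!\left(I,I,I,\frac{2}{\theta^2|S|}I\right).
$$

Each row of $A$ or $B$ has at most $2q^k$ nonzero entries, and each column has at most $2q+1$. The other structural claims are immediate from the definitions.

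The matrix $A$ annihilates $x_1$, so all inputs after $u_0$ are optimally zero. For $u=u_0$, substitute

$$
u_{j,\zeta,\pi}=-1+\sigma\tau^{m-j}v_{j,\zeta,\pi}.
$$

Every feasible input gives $v\ge0$, and $v^*$ gives a feasible input. Layer $j$ of the last block of $x_1$ equals $\sigma\tau^{m-j}r_j$. Expanding the cost gives

$$
J=J_b+\frac{2\sigma^2}{\theta^2}\Psi(v),\qquad
J_b=\tfrac12\left(2d+N+\|\kappa-\mathbf 1\|^2\right).
$$

Set $J_0=J_b+2\sigma^2V/\theta^2$. Section C.1 proves both implications in part 3.

Finally, $\Psi(v^*)\le(m+1)N\theta\le2d\theta$. Therefore

$$
J^*\le\tfrac32d+\tfrac12(1+2/\theta)^2d+4d/\theta\le4d/\theta^2 .\qquad ∎
$$

## Appendix D. Proof of Theorem 2

### D.1 Recursive secret sharing

Fix a prime $q$ with $\log_2(q-1)\ge4/\gamma$. Take

$$
S=\mathbb F_q\setminus\{0\},\qquad
\theta=\tfrac14,\qquad
k=1+\lfloor(q-1)/4\rfloor,\qquad
\ell=m .
$$

Layer $j$ uses coordinate $j+1$, and $\phi_{j,\zeta}(\pi)=\pi(0)$.

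Start with a constant table $f_0$, equal to a secret bit. Inductively, $f_j(\zeta)$ depends only on $\zeta_1,\dots,\zeta_j$. Independently for each such prefix, choose $\pi_{j,\zeta}$ uniformly subject to $\pi_{j,\zeta}(0)=f_j(\zeta)$. Set $f_{j+1}(\zeta)=\pi_{j,\zeta}(\zeta_{j+1})$. These tables are valid.

*Any fixed set of fewer than $k^m$ entries of $f_m$ has a distribution independent of the secret.* We prove this by induction on $m$, for arbitrary secrets in $\mathbb F_q$. It is trivial for $m=0$.

Split the entries according to their first coordinate. At most $k-1$ groups contain $k^{m-1}$ or more entries. The values of $f_1$ for these groups are jointly uniform, whatever the secret. Given $f_1$, the groups are independent. By induction, the distribution of each remaining group does not depend on its value of $f_1$. This proves the claim.

### D.2 Queries to the initial state

Use the plant of Proposition 5. Its matrices reveal nothing about the secret. Put $\varphi=\arcsin\sigma$, and define on the block $h$

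$$
H_f=\sum_\zeta|\zeta\rangle\langle\zeta|\otimes
\left(|f_m(\zeta)\rangle\langle\bot|-|\bot\rangle\langle f_m(\zeta)|\right).
$$

Extend $H_f$ by zero. It is antisymmetric with norm one, and each entry depends on at most one value of $f_m$. A valid preparation oracle is $e^{\varphi H_f}U_0$, where $U_0$ is a fixed unitary preparing the initial state with $\sigma=0$.

Consider an algorithm making $N_{\rm q}$ queries, including controlled and inverse queries. Its acceptance probability contains $2N_{\rm q}$ exponentials. Expanding them gives

$$
\sum_{i\ge0}\varphi^ic_i(f_m),\qquad |c_i(f_m)|\le\frac{(2N_{\rm q})^i}{i!},
$$

where $c_i$ is a sum of functions of at most $i$ table entries. For $i<k^m$, its expectation is the same for both secrets.

If $2N_{\rm q}\varphi\le k^m/20$, the two average acceptance probabilities therefore differ by at most

$$
2\sum_{i\ge k^m}\frac{(2N_{\rm q}\varphi)^i}{i!}\le2\sum_{i\ge1}(e/20)^i<\frac13 .
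$$

Since $\varphi\le\pi\sigma/2$, finding the secret with probability $2/3$ requires

$$
N_{\rm q}=\Omega(k^m/\sigma).
\tag{13}
$$

### D.3 Choice of parameters

Choose the largest $m$ for which $64d\le E$. Then Assumption 1 holds. With constants depending only on $\gamma$,

$$
n=\Theta(E),\qquad m=O(\log E),\qquad E/N=O(m).
$$

The sparsity, $\alpha$ and $M$ also depend only on $\gamma$. Our choices of $q$ and $k$ give $4^m\le E^{\gamma/2}$ and $k^m\ge N4^{-m}$.

Set $\sigma^2=3\eta\,4^mE/N$. This is at most one when $\eta\le E^{-\gamma}$ and $E$ is large. Since $\tau=1/2$, the two cost ranges in Proposition 5 are separated by $3\eta E$. Solving Problem 1 therefore reveals the secret. By (13),

$$
N_{\rm q}=\Omega\!\left(\frac{E}{8^mm^{3/2}\sqrt\eta}\right)
=\Omega\!\left(\frac{E^{1-\gamma}}{\sqrt\eta}\right).
$$

For the remaining term, take $n=2$, $A=|2\rangle\langle1|$, $B=0$, identity weights and $x^0=\sqrt E(\cos\vartheta,\sin\vartheta)$. The optimal cost is $\frac E2(1+\cos^2\vartheta)$.

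For $\eta\le1/8$, the choices $\vartheta=\pi/4\pm3\eta$ give costs more than $2\eta E$ apart. Their preparation rotations differ by at most $6\eta$ in norm. The final states of an algorithm thus differ by at most $6\eta N_{\rm q}$, which forces $N_{\rm q}=\Omega(1/\eta)$. ∎

**Remark.** Entrywise access to $x^0$ does not remove the obstruction. The acceptance probability is then a sum of functions of at most $2N_{\rm q}$ table entries, so $N_{\rm q}\ge k^m/2=\Omega(n^{1-\gamma})$. At $\eta=E^{-\gamma}$, classical projected gradient descent solves these sparse, well-conditioned instances in $O(n\log n)$ arithmetic operations.

## Appendix E. Proof of Theorem 3

### E.1 Membership in BQP and BQP-hardness

The row and column circuits give block-encodings to exponentially small error in polynomial time [25]. Theorem 1 therefore proves membership when $E$ is unary.

Without constraints, $J^*=g(0)$. This scalar has normalization $O(\nu E)$, so estimating it to error $\eta E$ takes polynomial time for binary $E$ as well. This proves part 3.

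For hardness we use the standard clock construction. Take a circuit $U_m\cdots U_1$ of NOT, Toffoli and Hadamard gates, which suffice for BQP [27]. Pair each Hadamard with one on a spare qubit, so that all entries are dyadic. Let $\Pi_{\rm acc}$ be the acceptance projector and set

$$
A=\sum_{t<m}|t+1\rangle\langle t|\otimes U_{t+1}+|m+1\rangle\langle m|\otimes\Pi_{\rm acc}.
$$

Take $B=C=0$, $D=I$, identity weights, $x^0=|0\rangle|0\rangle$ and $T=m+1$. Then

$$
J^*=\tfrac12\left(m+1+\Pr[\text{accept}]\right).
$$

All three cases of Assumption 3 hold with $M=E=m+2$ and $\Gamma=1$. The promise gap is at least $1/6$. This completes part 1.

### E.2 Membership in PSPACE

Entries of $x^0$ can be computed to exponentially small error in polynomial space by summing over circuit paths. Since $L$ is symmetric and $\|L\|\le4\alpha$,

$$
L^{-1}=(4\alpha)^{-2}\sum_{i\ge0}\left(I-(4\alpha)^{-2}L^2\right)^iL .
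$$

By Lemma 1, polynomially many terms give exponentially small error.

Run the iteration of Algorithm 1 deterministically, using these approximations to obtain $\widehat w$. In case (b), $j_*$ is polynomial and independent of $E$, and Lemma 4 applies unchanged.

The computation has polynomially many layers of sparse linear maps and entrywise clipping. All numbers have polynomial bit length, because the linear maps have fixed rational coefficients with a common denominator of polynomial length. Any entry can therefore be computed by depth-first recursion in polynomial space. The sums in (4) can be accumulated one term at a time.

### E.3 PSPACE-hardness

We reduce from the truth of a quantified Boolean formula in conjunctive normal form. Replace each occurrence of a variable by a fresh variable, quantified existentially at the innermost level. Link the copies to the original by a chain of equalities. Every variable now occurs in at most three clauses or equalities. Let $\ell$ be the number of variables and put $m=\ell(\ell+1)$.

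Choose a power of two $\theta\in[1/(8m),1/(4m)]$. Take $q=4/\theta$, $S=\mathbb F_q$ and $k=4$. Represent each clause and equality by its multilinear indicator, and let $f_m$ be their product. This polynomial is efficiently computable and has degree at most three in each variable.

Following [23], linearize all $\ell$ variables one at a time, eliminate the innermost remaining quantifier, and repeat. If $\pi$ is the restriction of the current polynomial to the line through $\zeta$ in direction $i$, the three operations are

$$
\begin{aligned}
\text{linearization:}\quad&(1-\zeta_i)\pi(0)+\zeta_i\pi(1),\\
\text{universal quantifier:}\quad&\pi(0)\pi(1),\\
\text{existential quantifier:}\quad&1-(1-\pi(0))(1-\pi(1)).
\end{aligned}
$$

Linearization preserves values on Boolean points and raises no individual degree. Quantifiers are applied only to multilinear polynomials, so all individual degrees remain at most three. The resulting tables $f_m,\dots,f_0$ are valid for an efficiently computable layered scheme. The last table $f_0$ is the constant truth value of the formula.

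Apply Proposition 5 with $\sigma=1$ and $T=1$. The matrices have polynomial sparsity and efficiently computable dyadic entries. The parameters $\alpha$ and $M$ are polynomial, and $J_0$ is efficiently computable.

The initial state is a zero–one vector with $d+N$ ones. Add idle coordinates of weight one, initially equal to one and annihilated by $A$, until the number of ones is a power of two. This adds a known constant of at most $d$ to the cost and to $J_0$. The normalized state is then prepared exactly by Hadamard gates and a reversible evaluation of $f_m$.

We may take $E=5d/\theta^2$. Since $\tau^{2m}\ge(1-1/(2m))^{2m}\ge1/4$, true and false formulas give costs separated by at least $N/4$. Set

$$
\frac1\eta=\frac{12E}{N}=\frac{60\,mq^4}{\theta^2}.
$$

This is a polynomially bounded integer, and the separation is at least $3\eta E$. The succinct problem is therefore PSPACE-hard. ∎
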